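# Do Random Cone-wise Linear Systems Forget Their Past?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the cone-wise linear system of Dessertaine and Bouchaud, a vector is multiplied by one of two independent, rotationally invariant, symmetric $N\times N$ matrices according to the sign of its first component. They computed its Lyapunov exponent by assuming that each switch erases the past. For non-negative spectra with infinite support, and $N\to\infty$, we prove a lower bound on the growth rate of every switching sequence. When the two spectra coincide, the optimal bound is half the logarithm of the upper edge of their free multiplicative convolution. For suitably scaled Beta spectra with a large parameter, all trajectories therefore explode where independent intervals predict decay. Next, for every edge exponent $\alpha>1$ of the first matrix, and a second matrix with two eigenvalues, we construct a system that is not self-averaging, although for large $\alpha$ both persistence times have finite mean. Finally, two unstable shifted singular Wishart matrices can form a system that is stable with probability arbitrarily close to one.

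---

Whether a large system returns to equilibrium after a small shock is usually read off the spectrum of one matrix, which since May [1] is often taken to be random. Thresholds and rationing spoil this picture, because the matrix that acts then depends on the direction of the shock. Deciding the stability of a given system of this kind is NP-hard [2], so it is natural to ask about typical systems.

With economic applications in mind, Dessertaine and Bouchaud [3] proposed the model
$$
\mathbf v(t+1)=\begin{cases}\mathbb A\mathbf v(t),& v_1(t)>0,\\ \mathbb B\mathbf v(t),& v_1(t)<0.\end{cases}\tag{1}
$$
Here $\mathbb A,\mathbb B$ are independent, $O(N)$-invariant symmetric matrices, and $\mathbf v(0)$ is an independent standard Gaussian vector. We assume that the spectral distributions converge in probability to $\rho_A,\rho_B$, and that the norms stay bounded with probability tending to one. Let $r_1,r_2$ be the logarithms of the upper edges of $\rho_A,\rho_B$, when these edges are positive. The object of interest is
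$$
\lambda_t=t^{-1}\ln\big(\|\mathbf v(t)\|/\|\mathbf v(0)\|\big).
$$
Except in Theorem 4, we let $N\to\infty$ at fixed $t$, and $\lambda_t$ denotes the limit in law. The matrices then become free operators $A,B$ with trace $\operatorname{tr}$. A *word* $W$, that is, a product of copies of $A$ and $B$, multiplies the norm of $\mathbf v(0)$ by $\|W\|_2=\operatorname{tr}(W^*W)^{1/2}$.

Let $\tau_A$ be the first time at which $v_1$ changes sign when $\mathbb A$ alone acts on $\mathbf v(0)$, and define $\tau_B$ likewise. Suppose the spectral density behaves as the power $\alpha$ of the distance to its upper edge. Ref. [3] relates these persistence times to random diffusion in dimension $d=2(\alpha+1)$, and finds that their mean is finite only for $\alpha\gtrsim22$. It then adopts the *independent interval hypothesis*, which treats the state at each switch as a fresh random vector. Together with a finite-size argument, this gives three predictions.

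* **(P1)** For equal edge exponents and infinite mean persistence time, $\lambda_t$ has a Lamperti limit law [4] on the interval between $r_1$ and $r_2$.
* **(P2)** For finite mean persistence times, $\lambda_t$ is self-averaging. If $\rho_A=\rho_B=\rho$, its limit is
$$
\lambda_{\rm ind}=\frac{\mathbb E\,g(\tau_A)}{\mathbb E\,\tau_A},\qquad g(\tau)=\tfrac12\ln\int\nu^{2\tau}\rho(d\nu).\tag{2}
$$
* **(P3)** At large finite $N$, the trajectory ends up trapped in one half-space.

In this letter we work with (1) itself, without any independence hypothesis. We prove a bound that holds whatever the correlations between switches, and we show that none of the three predictions holds for all rotationally invariant ensembles.

The difficulty, as noted in [3], is that the factors of a long word are not free from each other. Write $\operatorname{spr}$ for the spectral radius. For $A,B\ge0$ and $0<\gamma<1$, set
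$$
\Lambda(\gamma)=\max\Big\{(1-\gamma)\ln\operatorname{spr}\big(A^{\frac{\gamma}{1-\gamma}}B\big),\ \gamma\ln\operatorname{spr}\big(AB^{\frac{1-\gamma}{\gamma}}\big)\Big\},\tag{3}
$$
with $\Lambda(1)=r_1$ and $\Lambda(0)=r_2$. Each product in (3) has only two factors, and they are free. Its spectral radius is thus the upper edge of a free multiplicative convolution.

**Theorem 1.** *Let $\rho_A,\rho_B$ have infinite compact supports in $[0,\infty)$.*

*(i) For any sequence of words $W$ of length $t\to\infty$ in which the proportion of letters $A$ tends to $\gamma$,*
$$\liminf\, t^{-1}\ln\|W\|_2\ge\Lambda(\gamma).$$

*(ii) For each integer $k\ge1$, equality holds for $(A^kB)^n$ and for $(AB^k)^n$ as $n\to\infty$. The dynamics follows every finite word with positive probability.*

*(iii) Suppose that $\rho_B$ is a dilation of $\rho_A$. Let $\gamma_t$ be the fraction of the first $t$ steps that use $A$. Then, uniformly over all trajectories,*
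$$
-\Delta-o(1)\le\lambda_t-\big[\gamma_tr_1+(1-\gamma_t)r_2\big]\le0,\qquad \Delta=\tfrac12\big[r_1+r_2-\ln\operatorname{spr}(AB)\big].
$$
*No smaller constant can replace $\Delta$. In particular, if $\rho_A=\rho_B$, the least growth rate over all switching sequences is $\frac12\ln\operatorname{spr}(AB)$.*

Ref. [3] reduces the Lyapunov exponent to an occupation time, and part (iii) gives the exact worst-case error of that reduction. For square Wishart matrices with upper edge $4$, one has $\operatorname{spr}(AB)=27/4$, so no switching sequence grows more slowly than $\frac12\ln(27/4)$.

The closest earlier results concern rearrangements of products of two positive matrices. Ando, Hiai and Okubo [5] compared the traces of different orderings. The natural upper bounds hold for $2\times2$ matrices [5, 6] and fail in dimension three [7]. Hillar and Johnson [8] used the fact that two positive $2\times2$ matrices can be made entrywise non-negative simultaneously. Our starting point is that the same is true at $N=\infty$, in a basis of orthogonal polynomials. We combine this with a convexity argument in the tradition of Kingman and of Friedland and Karlin [9]. A different route from matrix inequalities to lower bounds on Lyapunov exponents is taken in [10].

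Theorem 1 already contradicts Eq. (2) in the Beta family that [3] uses to test the persistence exponents.

**Corollary 2.** *Let $\rho_A=\rho_B$ be the Beta$(d/2,d/2)$ law dilated to $[0,\beta]$. For every $d$, every trajectory satisfies $\liminf_t\lambda_t\ge\ln(\beta/\sqrt2)$. On the other hand, $\mathbb E\tau_A<\infty$ for large $d$, and $\lambda_{\rm ind}\to\ln(\beta/2)$ as $d\to\infty$. Hence, for $\sqrt2<\beta<2$ and all large $d$, Eq. (2) predicts stability while every trajectory grows exponentially.*

Eq. (2) misses the following effect. A vector at the upper edge of $A$ survives a step under $B$ with amplitude $\operatorname{tr}B$, and then resumes its fast growth. The state can therefore stay concentrated at the edge through many switches.

The same mechanism can destroy self-averaging. Fix $\alpha>1$ and a small $\kappa>0$. Let $e^{-r_1}A$ have the spectral density
$$
\frac{1-\kappa}{\kappa}\,\mathbf 1_{[0,\kappa]}(\nu)+\kappa(\alpha+1)(1-\nu)^\alpha,\qquad0\le\nu\le1,\tag{4}
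$$
and let $B$ have the eigenvalues $0$ and $-2\beta<0$, each with weight $1/2$. Put $r_*=\frac13\big[r_1+\ln(2\beta^2)\big]$.

To describe the limit law, take independent centred Gaussian processes $X,\widetilde X$ on $(0,\infty)$ with covariance $(u+u')^{-(\alpha+1)}$. These are copies of the random diffusion field at the origin. Let $Y=X+\widetilde X$. Let $\mathcal D$ be the union of those components of $\{u:X(u)Y(u)<0\}$ whose left endpoint is a zero of $X$, and let $D(u)=|\mathcal D\cap(0,u]|$. Define $u_*$ and $\Theta$ by
$$
u_*+2D(u_*)=1,\qquad\Theta=3D(u_*).\tag{5}
$$

**Theorem 3.** *For every $\alpha>1$, the law of $\Theta$ has support $[0,1]$. For the system just defined and every bounded continuous $f$,*
$$
\lim_{\kappa\to0}\ \limsup_{t\to\infty}\ \big|\mathbb Ef(\lambda_t)-\mathbb Ef\big((1-\Theta)r_1+\Theta r_*\big)\big|=0.\tag{6}
$$
*In particular, if $r_*<0<r_1$, then for every sufficiently small fixed $\kappa$,*
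$$
\liminf_{t\to\infty}\mathbb P(\lambda_t>r_1/2)>0\quad\text{and}\quad\liminf_{t\to\infty}\mathbb P(\lambda_t<r_*/2)>0 .
$$
*Yet $\tau_B\le2$, and any prescribed moment of $\tau_A$ is finite once $\alpha$ is large enough.*

No condition of finiteness of a given moment of the persistence times can therefore guarantee self-averaging. In this example, the diffusion process that [3] identified within one sojourn is not restarted at a switch. It continues to age, and it moves the system between long runs of $A$ and long repetitions of $AB^2$. The variable $\Theta$ is the fraction of time spent in the second regime. It is related to the sign times of the diffusion field studied in [11].

The main step of the proof is an estimate that is uniform over all switching sequences and all times. The condition $\alpha>1$ also governs the localisation of edge eigenvectors in deformed Wigner matrices [12]. Condensation controlled by an edge exponent has also been found in switching diffusions [13].

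Our last example has square-root edges, $\alpha=1/2$, as in the case emphasised in [3]. Let $\mathbb G_1,\mathbb G_2$ be independent $N\times n$ standard Gaussian matrices with $n=4\lfloor qN/4\rfloor$. Put $\mathbb W_i=\mathbb G_i\mathbb G_i^\top/N$ and
$$
\mathbb A=\beta\Big(\frac{2+q^2}{(1+\sqrt q)^2}\,\mathbb W_1-1\Big),\qquad \mathbb B=\beta\Big(\frac{2+q^2}{(1+\sqrt q)^2}\,\mathbb W_2-1\Big),\qquad\frac1{1+q^2}<\beta<1.\tag{7}
$$
For $q<1$, each spectrum consists of an atom at $-\beta$ and a Marchenko–Pastur band. The upper edge is $\beta(1+q^2)>1$, and it dominates the spectrum in modulus. Both matrices are unstable, and (P1) and (P3) each predict certain explosion.

**Theorem 4.** *For every $\varepsilon>0$, all sufficiently small $q>0$ and all large $N$, the following holds for (7) with probability at least $1-\varepsilon$. The trajectory changes half-space at every step, and*
$$
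\tfrac12\beta^t\le\|\mathbf v(t)\|/\|\mathbf v(0)\|\le2\beta^t\qquad\text{for all }t\ge0 .
$$

On this event the system is stable, in either order of the limits $N\to\infty$ and $t\to\infty$.

To summarise, memory across switches can reverse the predicted stability in either direction, and it can prevent self-averaging for arbitrarily large $\alpha$. For positive spectra of the same shape, Theorem 1 determines exactly how far the growth rate can fall below the occupation-time value.

Several questions remain. Corollary 2 concerns two identical smooth densities, but Theorem 3 uses a two-point spectrum for $B$, and Theorem 4 uses an atom at the lower edge. Our results do not decide whether the Lamperti law is exact for two GOE matrices. Nor do they decide whether self-averaging can fail when both spectra are positive and absolutely continuous with the same large $\alpha$. We also do not know the optimal bound in Theorem 1(i) for general $\gamma$.

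---

# Supplementary Material

## I. Mapping to a Gaussian field and persistence bounds

### A. The dynamics in the limit $N\to\infty$

Let $A,B$ be free self-adjoint operators with laws $\rho_A,\rho_B$. Let $H$ be the completion of the real polynomials in $A,B$ for the inner product $\langle x,y\rangle=\operatorname{tr}(x^*y)$. Polynomials act on $H$ by left multiplication, with operator norm $\|\cdot\|$. Since $\operatorname{tr}$ is a trace, $\|xy\|_2\le\|x\|_2\|y\|$.

We use the standard description of $H$ [14]. Consider products whose factors are centred polynomials, alternately in $A$ and in $B$. Products with different patterns of letters are orthogonal. For equal patterns, the inner product is the product of the inner products of the factors.

In all our examples no positive power of $A$ or $B$ is a scalar. Centring each block of a word then gives a non-zero component, so every word is non-zero in $H$.

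Asymptotic freeness [15] states that $N^{-1}\operatorname{Tr}P(\mathbb A,\mathbb B)\to\operatorname{tr}P(A,B)$ in probability for every polynomial $P$. By joint rotational invariance, the entry $P(\mathbb A,\mathbb B)_{11}$ has the same limit. Given the matrices, the variables $(W\mathbf v(0))_1$ are Gaussian with covariances $(WW'^\top)_{11}$. They therefore converge jointly to $\xi(W)$, where $\xi$ is the centred Gaussian linear functional on $H$ with
$$\mathbb E\,\xi(x)\xi(y)=\langle x,y\rangle .$$
Likewise $\|W\mathbf v(0)\|/\|\mathbf v(0)\|\to\|W\|_2$.

Finitely many words matter up to time $t$, and almost surely no $\xi(W)$ vanishes. Hence (1) converges in law to
$$
M(0)=1,\qquad M(t+1)=\begin{cases}AM(t),&\xi(M(t))>0,\\BM(t),&\xi(M(t))<0,\end{cases}\qquad\lambda_t=t^{-1}\ln\|M(t)\|_2 .
$$
Also $\tau_A=\min\{t\ge1:\xi(A^t)\xi(1)<0\}$. Multiplying $A$ or $B$ by a positive constant does not change the switching sequence.

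### B. A basis with non-negative matrix elements

Let $\pi_j^A,\pi_j^B$ be the orthonormal polynomials of $\rho_A,\rho_B$, with positive leading coefficients. The element $1$ and the alternating products of the $\pi_j^A(A)$ and $\pi_j^B(B)$, $j\ge1$, form an orthonormal basis of $H$.

Let $x$ be a basis element whose leftmost factor is not a polynomial in $A$. On the span of the $\pi_j^A(A)x$, $j\ge0$, the operator $A$ acts by the Jacobi matrix of $\rho_A$. This matrix is tridiagonal, with positive off-diagonal entries and with diagonal entries $\int\nu\,\pi_j^A(\nu)^2\rho_A(d\nu)$.

Thus, *if $\rho_A$ is supported in $[0,\infty)$, all matrix elements of $A$ are non-negative.* The same statement holds for $B$, in the same basis.

### C. An upper bound on persistence

Let $\rho_A$ be supported in $[0,\infty)$, and write $m_x=\int\nu^x\rho_A(d\nu)$. The correlation of $\xi(A^s)$ and $\xi(A^t)$ is $\chi(s,t)=m_{s+t}/\sqrt{m_{2s}m_{2t}}$.

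**Lemma S1.** *If positive integers $t_1<\dots<t_n$ satisfy $\chi(t_j,t_{j+1})\le1/7$ for all $j<n$, then $\mathbb P(\tau_A>t_n)\le2^{1-n/2}$.*

*Proof.* For $s<t<u$, log-convexity of $m$ gives $m_{s+u}m_{2t}\le m_{s+t}m_{t+u}$. This says that $\chi(s,u)\le\chi(s,t)\chi(t,u)$. Hence $\chi(t_i,t_j)\le7^{-|i-j|}$, and the correlation matrix has its eigenvalues in $[2/3,4/3]$.

The density of the normalised Gaussian vector is then at most $(4\pi/3)^{-n/2}e^{-3|x|^2/8}$. The integral of this function over an orthant is $2^{-n/2}$. On the event $\tau_A>t_n$, the vector lies in one of two orthants. ∎

## II. Lower bound on $\lambda_t$

### A. An inequality for finite matrices

**Lemma S2.** *Let $A$ be a positive definite matrix with non-negative entries. Let $B=KK^\top$, where $K$ is invertible and has non-negative entries. If a word $W$ has $p\ge0$ letters $A$ and $q\ge1$ letters $B$, then*
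$$\operatorname{spr}W\ge\operatorname{spr}(A^{p/q}B)^q .$$

*Proof.* Put $T_s=K^\top A^sK$ for real $s\ge0$. By cyclic permutation, $W$ has the same spectrum as some $T=T_{k_q}\cdots T_{k_1}$, with integers $k_i\ge0$ of sum $p$. Each $T_{k_i}$ is symmetric and has non-negative entries and a positive diagonal.

Fix $z>\operatorname{spr}T$. Let $f_0=\sum_{n\ge0}z^{-n}T^n\mathbf 1$ and $f_i=T_{k_i}f_{i-1}$. These vectors have positive entries, and $f_q\le zf_0$ entrywise.

For a symmetric matrix $J$ with non-negative entries and a positive vector $f$,
$$
x^\top\big(\operatorname{diag}(Jf/f)-J\big)x=\tfrac12\sum_{a,b}J_{ab}f_af_b\Big(\frac{x_a}{f_a}-\frac{x_b}{f_b}\Big)^2\ge0 .
$$
Hence each pair $\big(k_i,\operatorname{diag}\ln(f_i/f_{i-1})\big)$ belongs to the closed set
$$
\mathcal C=\{(s,V):\ s\ge0,\ V\text{ diagonal},\ T_s\preceq e^V\},
$$
where $\preceq$ is the order of quadratic forms.

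We claim that $\mathcal C$ is convex. The condition $T_s\preceq e^V$ means $\|A^{s/2}Ke^{-V/2}\|\le1$. If it holds for $(s,V)$ and $(s',V')$, with midpoint $(\bar s,\bar V)$, then
$$\big\|e^{-V/2}\,T_{\bar s}\,e^{-V'/2}\big\|\le1 .$$
This matrix is similar to the symmetric matrix $e^{-\bar V/2}T_{\bar s}e^{-\bar V/2}$, whose norm is therefore at most one. So $\mathcal C$ contains the midpoint, and being closed it is convex.

We now average the $q$ pairs. The logarithms telescope, and we obtain
$$T_{p/q}\preceq\operatorname{diag}(f_q/f_0)^{1/q}\preceq z^{1/q}.$$
Since $\|T_{p/q}\|=\operatorname{spr}(A^{p/q}B)$, letting $z\downarrow\operatorname{spr}T$ proves the lemma. ∎

### B. Proof of Theorem 1

*(i)* Let $E_R$ project on the span of the basis elements of total degree at most $R$. On this finite-dimensional space put $A_R=E_RAE_R$ and $B_R=E_RBE_R$. These are direct sums of leading blocks of Jacobi matrices. They are positive definite because the supports are infinite and lie in $[0,\infty)$.

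A positive definite tridiagonal matrix with non-negative entries has a bidiagonal Cholesky factor with non-negative entries. So Lemma S2 applies to $(A_R,B_R)$, and also to $(B_R,A_R)$.

By Section I.B, $0\le W(A_R,B_R)\le E_RWE_R$ entrywise. Moreover, $\|Wx\|_2\le\|W\|_2\|x\|\le C_R\|W\|_2\|x\|_2$ on the range of $E_R$, with $C_R$ independent of $W$. Therefore
$$
C_R\|W\|_2\ \ge\ \operatorname{spr}W(A_R,B_R)\ \ge\ \operatorname{spr}\big(A_R^{p/q}B_R\big)^q .
$$
For $\gamma<1$ and $s=\gamma/(1-\gamma)$, this gives
$$
\liminf\, t^{-1}\ln\|W\|_2\ge(1-\gamma)\ln\big\|A_R^{s/2}B_R^{1/2}\big\|^2 .
$$

As $R\to\infty$, the operators $A_R,B_R$ and their positive powers converge strongly and boundedly to the corresponding powers of $A,B$. The norm is lower semicontinuous under strong limits. This yields the first term of (3) if $\gamma>0$, and $r_2$ if $\gamma=0$. Exchanging $A$ and $B$ yields the second term and the case $\gamma=1$.

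*(ii)* The matching upper bound follows from $\|(A^kB)^n\|_2\le\|(A^kB)^n\|$ and the spectral radius formula, and likewise for $AB^k$.

The successive partial products of a word have different degrees in the basis of Section I.B, so they are linearly independent. Their images under $\xi$ form a non-degenerate Gaussian vector. Every sign pattern therefore has positive probability.

*(iii)* After dividing $A$ and $B$ by their norms, we may assume $\rho_A=\rho_B$ and $r_1=r_2=0$. The upper bound is then $\|W\|_2\le1$.

The function $\phi(s)=\ln\|B^{1/2}A^sB^{1/2}\|$ is convex for $s>0$, since it is a supremum of logarithms of moment functions. By the symmetry between $A$ and $B$, for $0<\gamma<1$,
$$
2\Lambda(\gamma)\ge(1-\gamma)\,\phi\Big(\frac\gamma{1-\gamma}\Big)+\gamma\,\phi\Big(\frac{1-\gamma}\gamma\Big)\ge\phi(1)=-2\Delta .
$$
At the endpoints, $\Lambda=0\ge-\Delta$.

Every sequence of words has a subsequence along which the proportion of letters $A$ converges. So (i) gives the lower bound uniformly over words. By (ii), the words $(AB)^n$ attain it. ∎

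### C. The Beta family: proof of Corollary 2

By scaling we take $\beta=1$. Put $a=d/2$. For a function $x$ of $A$, freeness gives
$$\langle x,A^{1/2}BA^{1/2}x\rangle=\operatorname{tr}(B)\,\langle x,Ax\rangle .$$
Hence $\operatorname{spr}(AB)\ge\|A\|\operatorname{tr}B=1/2$, and Theorem 1(iii) gives the first claim.

The moments are $m_x=\Gamma(a+x)\Gamma(2a)/[\Gamma(a)\Gamma(2a+x)]$. Comparing a sum of decreasing terms with an integral,
$$
(\ln m_x)''=\sum_{j\ge0}\Big[\frac1{(a+x+j)^2}-\frac1{(2a+x+j)^2}\Big]\ge\frac{a}{(a+x)(2a+x)} .
$$
It follows that, for $s<t$,
$$\ln\chi(s,t)\le-\frac a8\Big(\frac{t-s}{a+t}\Big)^2 .$$

Fix $\delta\in(0,1)$. Put $J=\lceil a^{1/4}\rceil$ and $t_j=\lfloor\delta a\,2^{j/J-1}\rfloor$ for $j\ge1$. For large $a$ we have $\chi(t_j,t_{j+1})\le e^{-c_\delta\sqrt a}\le1/7$, uniformly in $j$. Lemma S1 with $n=(k+1)J$ gives
$$\mathbb P(\tau_A>2^k\delta a)\le2^{1-(k+1)J/2}\qquad(k\ge0).$$
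Summing over $k$, we get $\mathbb E[\tau_A;\,\tau_A>\delta a]\le Ca\,2^{-J/2}\to0$. In particular $\mathbb E\tau_A<\infty$ for large $a$.

From $m_{2\tau}=\prod_{0\le j<2\tau}\frac{a+j}{2a+j}$ we obtain $-\tau\ln2\le g(\tau)\le0$ for all $\tau$. For $\tau\le\delta a$ we also obtain $g(\tau)\le\tau\ln\frac{1+2\delta}{2+2\delta}$. Since $\mathbb E\tau_A\ge1$,
$$
-\ln2\le\liminf_{a\to\infty}\lambda_{\rm ind}\le\limsup_{a\to\infty}\lambda_{\rm ind}\le\ln\frac{1+2\delta}{2+2\delta}.
$$
Letting $\delta\to0$ completes the proof. ∎

## III. Distribution of $\lambda_t$ when the state condenses at the edge

This section proves Theorem 3. Until Eq. (S11) we normalise $r_1=0$ and $\beta=1$. Thus $B=-(1+S)$, where $S$ is free from $A$, $S^2=1$ and $\operatorname{tr}S=0$.

Put $h=(\alpha+1)/2>1$ and take $\kappa\le1/2$. Constants $C,c$ depend only on $\alpha$. From (4),
$$
m_x=\frac{(1-\kappa)\kappa^x}{x+1}+\kappa\,\frac{\Gamma(\alpha+2)\Gamma(x+1)}{\Gamma(x+\alpha+2)} .
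$$
Let $\psi_s=A^s(1-A)$. For integers $n,s\ge1$ we have
$$
c\kappa n^{-2h}\le m_n\le C\kappa n^{-2h},\qquad\|\psi_s\|_2\le C\sqrt\kappa\,s^{-h-1},\qquad A^n=\sum_{s\ge n}\psi_s .\tag{S1}
$$

Every positive power of $B$ is a multiple of $1+S$. It therefore suffices to study the products
$$
U_n=A(1+\epsilon_{n-1}S)A\cdots(1+\epsilon_1S)A
$$
with $n$ factors $A$. In Sections A to C, $\epsilon=(\epsilon_j)$ is an arbitrary deterministic sequence of zeros and ones, and all bounds are uniform in $\epsilon$.

### A. Expansion of the product

For a polynomial $f$ in $A$, write $f^\circ=f-\operatorname{tr}f$. For $i<j$, define polynomials $F_{ij},G_{ij}$ in $A$ and numbers $w_{ij}=\epsilon_i\epsilon_j\operatorname{tr}F_{ij}$ by $F_{i,i+1}=G_{i,i+1}=A$ and
$$
G_{i,n+1}=A\Big(G_{in}+\sum_{i<a<n}w_{an}G_{ia}\Big),\qquad F_{i,n+1}=A\Big(F_{in}+\sum_{i<a<n}w_{an}F^\circ_{ia}\Big).\tag{S2}
$$
The $w_{ij}$ play the role of the Boolean cumulants in the expansions of [16]. We claim that
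$$
U_n=G_{0n}+\sum_{k\ge1}\ \sum_{0<i_1<\dots<i_k<n}\epsilon_{i_1}\cdots\epsilon_{i_k}\ F_{i_kn}\,S\,F^\circ_{i_{k-1}i_k}\,S\cdots F^\circ_{i_1i_2}\,S\,G_{0i_1}.\tag{S3}
$$
This holds for $n=1$. To pass from $n$ to $n+1$, multiply on the left by $A(1+\epsilon_nS)$ and use $SFS=SF^\circ S+\operatorname{tr}F$. The part $SF^\circ S$, together with $SG_{0n}$, produces the terms whose last index is $n$. The part $\operatorname{tr}F$ produces the sums in (S2).

In the basis $\pi_j^A(A)$, multiplication by $A$ has non-negative entries, and centring deletes one coordinate. By induction on $j-i$, both $F_{ij}$ and $G_{ij}-F_{ij}$ have non-negative coordinates. Hence
$$
0\le w_{ij}\le\operatorname{tr}F_{ij}\le\operatorname{tr}G_{ij}.\tag{S4}
$$
The difference $G_{in}-F_{in}$ obeys the recursion for $G$, with the source term $A\sum_aw_{an}\operatorname{tr}F_{ia}$. Solving it gives
$$
F_{ij}=G_{ij}-\sum_{i<a<b<j}(\operatorname{tr}F_{ia})\,w_{ab}\,G_{bj}.\tag{S5}
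$$

### B. The effective age

Iterating (S2) gives
$$G_{ij}=\sum_{\mathcal I}\Big(\prod_{e\in\mathcal I}w_e\Big)A^{\,j-i-|\mathcal I|}.$$
Here $\mathcal I$ ranges over families, possibly empty, of disjoint closed intervals $e=[a,b]$ with integer endpoints $i<a<b<j$. We write $|e|=b-a$, and $|\mathcal I|$ for the total length.

Let $Z_{ij}\ge1$ be the sum of the weights, and let $\mathbf P_{ij}$ be the resulting probability law on families. Then
$$
G_{ij}=Z_{ij}\,\mathbf E_{ij}A^\omega,\qquad\omega=j-i-|\mathcal I|\ge1 .
$$
We call $\omega$ the effective age. We use three properties of this law.

* Joining families gives $Z_{ia}Z_{aj}\le Z_{ij}$ for $i<a<j$.
* Consequently, the probability that $\mathcal I$ contains given distinct intervals $e_1,\dots,e_l$ is at most $\hat w_{e_1}\cdots\hat w_{e_l}$, where $\hat w_{ab}=w_{ab}/Z_{ab}$.
* Given $[a,b]\in\mathcal I$, the age is the sum of two independent ages with laws $\mathbf P_{ia}$ and $\mathbf P_{bj}$.

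By (S1) and (S4),
$$
\hat w_{ij}\le\operatorname{tr}F_{ij}/Z_{ij}\le C\kappa\,\mathbf E_{ij}\,\omega^{-2h}.\tag{S6}
$$

**Lemma S3.** *There is $\kappa_0(\alpha)>0$ such that, for $\kappa\le\kappa_0$, all $\epsilon$ and all $i<j$,*
$$\mathbf E_{ij}\,\omega^{-2h}\le C_0\,(j-i)^{-2h},\qquad C_0=4^h+2 .$$

*Proof.* We use induction on $n=j-i$. For $n\le2$ we have $\omega=n$. For larger $n$, the induction hypothesis and (S6) give $\hat w_e\le C\kappa|e|^{-2h}$ for every interval that can occur. Put $K=8h/(h-1)$. We split the expectation into three parts.

*The age is at least $n/2$.* This part is at most $4^hn^{-2h}$.

*Some interval is longer than $n/K$.* Such an interval is determined by the lengths $n_1,n_2\ge1$ that it leaves on its two sides. Given that it is present, the induction hypothesis for the longer side bounds the mean of $\omega^{-2h}$ by $C_0\max(n_1,n_2)^{-2h}$. This part is therefore at most
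$$
C\kappa\,(n/K)^{-2h}\sum_{n_1,n_2\ge1}\max(n_1,n_2)^{-2h}.
$$
The sum converges because $h>1$. For small $\kappa$, the bound is at most $n^{-2h}$.

*All intervals have length at most $n/K$, and $|\mathcal I|>n/2$.* Let $\theta=8h(\ln n)/n$. The function $(\ln x)/x$ decreases for $x\ge K$. So for $1\le\ell\le n/K$ we have $\theta\ell\le(h-1)\ln(K\ell)$, and hence
$$\exp(\theta\ell)-1\le\theta\ell\,(K\ell)^{h-1}.$$
In the following products, keep only the intervals of length at most $n/K$. Expanding over subfamilies and using the second property above,
$$
\mathbf E_{ij}\prod_{e\in\mathcal I}\exp(\theta|e|)\le\prod_e\Big(1+\hat w_e\big[\exp(\theta|e|)-1\big]\Big)\le\exp\Big(C\kappa n\theta\sum_{\ell\ge1}\ell^{-h}\Big).
$$
For small $\kappa$ this is at most $\exp(n\theta/4)$. By Markov's inequality, the event has probability at most $\exp(-n\theta/4)=n^{-2h}$. Since $\omega\ge1$, this part is at most $n^{-2h}$.

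The conditions on $\kappa$ do not depend on $n$. Adding the three parts closes the induction. ∎

From now on $\kappa$ is small. The lemma and (S6) give $\operatorname{tr}F_{ij}/Z_{ij}\le C\kappa(j-i)^{-2h}$, and the same bound for $\hat w_{ij}$. It follows that
$$
\mathbf E_{0n}(n-\omega)\le C\kappa n,\qquad 0\le\ln Z_{0n}\le C\kappa n .\tag{S7}
$$
The first bound comes from summing $|e|\hat w_e$ over all intervals. The second comes from $Z_{0,n+1}\le Z_{0n}\big(1+\sum_a\hat w_{an}\big)$.

### C. An estimate uniform over all switching sequences

Put $\sigma_t=\sqrt{m_t}$, so that $\sigma_t\ge c\sqrt\kappa\,t^{-h}$. Let $\zeta$ be any of the four functionals $\zeta(x)=\xi(S^pxS^q)$, with $p,q\in\{0,1\}$. Each has the same law as $\xi$.

**Lemma S4.** *For small $\kappa$, every $\delta\in(0,1)$ and every $t\ge1$,*
$$
\mathbb E\ \sup_\epsilon\ \max_{\delta t\le n\le t}\Big|\frac{\zeta(U_n)}{Z_{0n}}-\zeta(A^n)\Big|\le C_\delta\,\kappa^{1/4}\sigma_t ,
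$$
*where $C_\delta$ depends only on $\alpha$ and $\delta$. Moreover, $\|U_n\|_2\le CZ_{0n}$.*

*Proof.* We first bound the coefficients of the factors in (S3). For real $n>0$, let $\Phi_n(s)=\min(1,s/n)^{2h}$. This is non-increasing in $n$, and (S1) gives
$$
\sum_{s\ge1}\Phi_n(s)\|\psi_s\|_2\le C\sqrt\kappa\,n^{-h}.\tag{S8}
$$
By (S1), $G_{ij}/Z_{ij}=\sum_s\mathbf P_{ij}(\omega\le s)\,\psi_s$. Lemma S3 and Markov's inequality bound these coefficients by $C_0\Phi_n(s)$, where $n=j-i$.

We have $\Phi_r\le(n/r)^{2h}\Phi_n$ for $r\le n$, and $Z_{ia}Z_{ab}Z_{bj}\le Z_{ij}$. So (S5) gives an expansion of $F_{ij}/Z_{ij}$ in the $\psi_s$ with coefficients of modulus at most
$$
C\Phi_n(s)\Big[1+n^{2h}\!\!\sum_{\substack{n_1,n_2,n_3\ge1\\ n_1+n_2+n_3=n}}\!\!(n_1n_2n_3)^{-2h}\Big]\le C\,\Phi_n(s).
$$
The last step uses that one of $n_1,n_2,n_3$ is at least $n/3$.

*The terms with $k\ge1$.* Consider a term of (S3) whose factors cover the lengths $n_0,\dots,n_k$, with sum $n$. The product of their normalising constants is at most $Z_{0n}$. After applying $\zeta$ and dividing by $Z_{0n}$, the term has modulus at most
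$$
C^{k+1}\sum_{s_0,\dots,s_k\ge1}\ \prod_{l=0}^k\Phi_{n_l}(s_l)\ \big|\zeta\big(\psi_{s_k}S\psi^\circ_{s_{k-1}}S\cdots\psi^\circ_{s_1}S\psi_{s_0}\big)\big| .
$$
This bound does not depend on $\epsilon$. By freeness, the argument of $\zeta$ has norm at most $\prod_l\|\psi_{s_l}\|_2$.

Suppose $n\ge L$. Then one of the $k+1$ lengths is at least $L/(k+1)$. Replace that length by $L/(k+1)$, and sum the other lengths over all positive integers. This removes the dependence on $n$. Using (S8) and $\sum_n n^{-h}<\infty$, we obtain
$$
\mathbb E\sup_\epsilon\sup_{n\ge L}\frac{|\zeta(U_n-G_{0n})|}{Z_{0n}}\le\sum_{k\ge1}(k+1)^{1+h}(C\sqrt\kappa)^{k+1}L^{-h}\le C\kappa L^{-h}.\tag{S9}
$$
With $L=\delta t$, this is at most $C_\delta\sqrt\kappa\,\sigma_t$. The same sum with $\|\cdot\|_2$ in place of $|\zeta(\cdot)|$ gives $\|U_n\|_2\le CZ_{0n}$.

*The main term.* We have
$$G_{0n}/Z_{0n}-A^n=\sum_{1\le s<n}\mathbf P_{0n}(\omega\le s)\,\psi_s .$$
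The probability is at most $C_0(s/n)^{2h}$. By (S7), it is also at most $C\kappa n/(n-s)$. A weighted geometric mean of these two bounds gives
$$
\mathbf P_{0n}(\omega\le s)\le C\kappa^{1/4}\Big(\frac n{n-s}\Big)^{1/4}\Big(\frac sn\Big)^{3h/2}.
$$
By the Cauchy–Schwarz inequality, for $\delta t\le n\le t$ and every $\epsilon$,
$$
\big|\zeta(G_{0n}/Z_{0n}-A^n)\big|^2\le C_\delta\,\kappa^{1/2}\,t^{1-3h}\sum_{s\le t}s^{3h}\zeta(\psi_s)^2 .
$$
By (S1) and $h>1$, the mean of the right side is at most $C_\delta\kappa^{3/2}t^{-2h}\le C_\delta\kappa^{1/2}\sigma_t^2$. Together with (S9), this proves the lemma. ∎

### D. Reduction to two diffusion fields

We now let $\epsilon$ be generated by the dynamics. Lemma S4 applies to this random sequence because its supremum is inside the expectation.

Let $\epsilon_0=\mathbf 1\{\xi(1)<0\}$. Since $B^2=2(1+S)$, a sojourn in the half-space of $B$ lasts one or two steps. Just after the $n$-th use of $A$, the state is
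$$M=\varsigma_n\,2^{c_n}\,U_n(1+\epsilon_0S),$$
where $\varsigma_n=\pm1$ and $c_n$ counts the two-step sojourns so far. Define
$$
y_n=\xi\big(U_n(1+\epsilon_0S)\big),\qquad z_n=\xi\big((1+S)U_n(1+\epsilon_0S)\big).
$$
After zero, one and two further applications of $B$, the first component has the sign of $\varsigma_ny_n$, $-\varsigma_nz_n$ and $\varsigma_nz_n$ respectively. This gives an exact rule.

* If $y_nz_n>0$, then $\varsigma_{n+1}$ is the common sign of $y_n$ and $z_n$. There is a one-step sojourn if $\varsigma_{n+1}\ne\varsigma_n$, and no sojourn otherwise.
* If $y_nz_n<0$, then $\varsigma_{n+1}=\varsigma_n$. There is a two-step sojourn if $\varsigma_nz_n>0$, and no sojourn otherwise.

To prove (6), it suffices to prove convergence in law along any sequence with $\kappa\to0$ and $t\ge1/\kappa$. Fix such a sequence.

*Convergence of the fields.* Consider the four processes $u\mapsto\xi(S^pA^{ut}S^q)/\sigma_t$. Each has covariance $m_{(u+u')t}/m_t$, which tends to $(u+u')^{-2h}$. For functions $f,g$ of $A$, freeness gives $\operatorname{tr}(Sf)=0$ and $\operatorname{tr}(SfSg)=\operatorname{tr}f\operatorname{tr}g$. So their cross-covariances, and their covariances with $\xi(1)$, tend to zero.

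For $u,u'\ge\delta$ and $0\le\nu\le1$, we have $|\nu^{ut}-\nu^{u't}|\le(2/\delta)|u-u'|\,\nu^{\delta t/2}$. Hence $\|A^{ut}-A^{u't}\|_2\le C_\delta|u-u'|\sigma_t$ for large $t$, and Kolmogorov's criterion gives tightness.

The four processes therefore converge to independent copies of $X$, independent of $\epsilon_0$. By Lemma S4, with $n=\lceil ut\rceil$,
$$
\frac{(y_n,\,z_n)}{\sqrt{1+\epsilon_0}\;Z_{0n}\,\sigma_t}\ \Longrightarrow\ \big(X(u),Y(u)\big),\tag{S10}
$$
locally uniformly on $(0,1]$. By Skorokhod's representation theorem, we may assume that this convergence is almost sure.

*Zeros of the limit.* In terms of a Brownian motion $\mathcal B$, we can write
$$X(u)=\Gamma(2h)^{-1/2}\int_0^\infty e^{-ux}x^{h-1/2}\,d\mathcal B(x).$$
So $X$ is smooth, and $(X(u),\dot X(u))$ is non-degenerate.

Bulinskaya's lemma [17] states that a $C^1$ random planar curve with locally uniformly bounded one-point densities almost surely avoids the origin. Apply it to $(X,\dot X)$, $(Y,\dot Y)$ and $(X,Y)$. Almost surely, the zeros of $XY$ are then simple, and there are finitely many in each compact subset of $(0,\infty)$.

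The process $u^h(X(u),Y(u))$ is stationary in $\ln u$. Its covariances vanish at infinity, so it is ergodic. Hence, almost surely, $X(u_0)Y(u_0)>0$ for arbitrarily small $u_0$.

*Counting sojourns.* Fix such a $u_0$. The zeros of $XY$ cut $[u_0,1]$ into intervals on which $X$ and $Y$ alternately agree and disagree in sign. Remove small neighbourhoods of these zeros. For large $t$, the signs of $y_n,z_n$ on the remaining set are those of $X,Y$.

Within each neighbourhood, one of $y_n,z_n$ keeps the sign of the adjacent interval of agreement. By the rule above, $\varsigma$ can only be reset to that sign there. Thus $\varsigma$ changes a bounded number of times after $u_0t$, and there are boundedly many one-step sojourns.

On an interval of disagreement, $\varsigma$ keeps the sign of the preceding interval of agreement. This is the sign of $Y$ exactly when the interval was entered through a zero of $X$. In that case a two-step sojourn follows every use of $A$. Otherwise there is none.

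Now shrink the neighbourhoods and let $u_0\to0$. Uniformly in $u\le1$, the first $ut$ uses of $A$ are accompanied by $tD(u)+o(t)$ two-step sojourns and $o(t)$ one-step sojourns. Together they take the time $t(u+2D(u))+o(t)$. At time $t$, we therefore have
$$n/t\to u_*,\qquad c_n/t\to D(u_*).$$

*The norm.* Up to a sign and a bounded factor, $M(t)$ equals $2^{c_n}V$, where $V$ is either $U_n(1+\epsilon_0S)$ or $(1+S)U_n(1+\epsilon_0S)$. Lemma S4 and (S7) give $\|V\|_2\le C\exp(C\kappa n)$.

Left multiplication by $S$ permutes the basis made of $1$ and the alternating products of $S$ and the $\pi_j^A(A)$, $j\ge1$. So every word in $A$ and $S$ has non-negative trace, and
$$\|V\|_2\ge\operatorname{tr}V\ge m_n\ge c\kappa n^{-2h}.$$
Since $\kappa\to0$ and $t\ge1/\kappa$, we conclude that $t^{-1}\ln\|V\|_2\to0$. Restoring the scale factors $e^{r_1}$ and $\beta$,
$$
\lambda_t\ \Longrightarrow\ u_*r_1+D(u_*)\ln(2\beta^2)=(1-\Theta)r_1+\Theta r_* .\tag{S11}
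$$
This proves (6).

### E. Failure of self-averaging with finite mean persistence times

From $0\le D(u)\le u$ we get $0\le\Theta\le1$. For a non-zero signed measure $\eta$ on $[\delta,1]$,
$$
\operatorname{Var}\int X\,d\eta=\frac1{\Gamma(2h)}\int_0^\infty x^{2h-1}\Big(\int e^{-ux}\eta(du)\Big)^2dx>0,
$$
by uniqueness of Laplace transforms. So the Gaussian process $X$ has full support in $C[\delta,1]$, and $(X,Y)$ has full support in $C[\delta,1]^2$.

Fix $u_1\in(0,1)$ and a small $\delta$. With positive probability, $Y>0$ on $[\delta,1]$, while $X>0$ on $[\delta,u_1-\delta]$ and $X<0$ on $[u_1+\delta,1]$. On this event $D(u)=(u-u_1)_++O(\delta)$, and so $\Theta=1-u_1+O(\delta)$. The support of $\Theta$ is therefore $[0,1]$. Applying (6) to continuous test functions gives the two lower bounds at fixed small $\kappa$.

It remains to bound the persistence times. Since $\xi(B^2)=-2\beta\,\xi(B)$, we have $\tau_B\le2$. Given an integer $J$, let $t_j=\lfloor2^{j/J}\rfloor$. For any fixed $\kappa$,
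$$\chi(t_j,t_{j+1})\longrightarrow\Big[\cosh\frac{\ln2}{2J}\Big]^{-(\alpha+1)}\qquad(j\to\infty).$$
The limit is below $1/7$ when $\alpha$ is large. Lemma S1, applied from some index $j_0$ onwards, then gives $\mathbb P(\tau_A>t)=O(t^{-J/2})$. Since $J$ is arbitrary, Theorem 3 is proved. ∎

## IV. Period-two trajectories at finite $N$

This section proves Theorem 4. Divide both matrices in (7) by $\beta$. Constants $C,c$ are now absolute, and $q$ is small and fixed as $N\to\infty$.

### A. Contraction under alternation

We use two classical facts.

* The singular values of a $k\times l$ standard Gaussian matrix, $k\ge l$, lie in $[\sqrt k-\sqrt l-s,\ \sqrt k+\sqrt l+s]$ with probability at least $1-2e^{-s^2/2}$ [18].
* The non-zero eigenvalues of $\mathbb W_i$ follow the Marchenko–Pastur law on $[(1-\sqrt q)^2,(1+\sqrt q)^2]$. After centring at $1$ and dividing by $\sqrt q$, this law tends to the semicircle as $q\to0$.

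Introduce the contractions $\bar A=2\mathbb W_1/\|\mathbb W_1\|-1$ and $\bar B=2\mathbb W_2/\|\mathbb W_2\|-1$. With probability tending to one, they are within $2q^2$ of $\mathbb A$ and $\mathbb B$ in norm. All four matrices preserve $\mathcal V=\operatorname{Ran}\mathbb W_1+\operatorname{Ran}\mathbb W_2$, and they equal $-1$ on $\mathcal V^\perp$.

Split the projection on $\operatorname{Ran}\mathbb W_1$ as $R_A=H_A+L_A$. Here $H_A$ corresponds to the $n/4$ largest eigenvalues, and $L_A$ to the other $3n/4$ non-zero eigenvalues. Define $R_B,H_B,L_B$ in the same way. With probability tending to one, the following statements hold, as do those with $A$ and $B$ exchanged.

* **(a)** $\bar A\succeq0$ on $\operatorname{Ran}R_A$, and $\bar A\preceq1-c\sqrt q$ on $\operatorname{Ran}L_A$.
* **(b)** $\|L_Bx\|\ge c\sqrt q\,\|x\|$ for $x\in\operatorname{Ran}H_A$.
* **(c)** $\|R_AR_B\|\le1/2$, and hence $R_A+R_B\succeq1/2$ on $\mathcal V$.

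Statement (a) follows directly from the two facts. For (b), the range of $H_A$ is a uniform subspace independent of $\mathbb W_2$. Represent it as the range of an $N\times(n/4)$ Gaussian matrix, whose image under $L_B$ is a $(3n/4)\times(n/4)$ Gaussian matrix. This gives
$$\frac{\|L_Bx\|}{\|x\|}\ge\frac{\sqrt{3q/4}-\sqrt{q/4}}{1+\sqrt{q/4}}-o(1).$$
The same representation gives $\|R_AR_B\|\le2\sqrt q/(1-\sqrt q)+o(1)$, which proves (c).

For any vector $y$,
$$y+\bar Ay=(1+\bar A)H_Ay+(1+\bar A)L_Ay .$$
Apply $L_B$ and use (a) and (b). This yields
$$
c\sqrt q\,\|H_Ay\|\le\|L_By\|+\|L_B\bar Ay\|+2\|L_Ay\| .\tag{S12}
$$

Take $x_0\in\mathcal V$, and put $x_1=\bar Bx_0$, $x_2=\bar Ax_1$, $x_3=\bar Bx_2$ and $x_4=\bar Ax_3$. Let $\ell=\|x_0\|^2-\|x_4\|^2$ be the total loss. By (a),
$$\|x\|^2-\|\bar Ax\|^2\ge c\sqrt q\,\|L_Ax\|^2,\qquad\|L_A\bar Ax\|\le\|L_Ax\|,$$
and likewise for $B$. Therefore $\|L_Bx_j\|$ for $0\le j\le3$, and $\|L_Ax_j\|$ for $1\le j\le4$, are all at most $Cq^{-1/4}\sqrt\ell$.

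Use (S12) with $y=x_1$, and its counterpart for $B$ with $y=x_2$. We obtain
$$
\|R_Ax_2\|\le\|R_Ax_1\|\le Cq^{-3/4}\sqrt\ell,\qquad\|R_Bx_2\|\le Cq^{-3/4}\sqrt\ell .
$$
By (c), $\|x_4\|^2\le\|x_2\|^2\le Cq^{-3/2}\ell$. Hence $(\bar A\bar B)^2$ has norm at most $1-cq^{3/2}$ on $\mathcal V$, and so does its transpose $(\bar B\bar A)^2$.

Replacing $\bar A,\bar B$ by $\mathbb A,\mathbb B$ changes these norms by $O(q^2)$. For small $q$, both alternating words $W_t$ of length $t$ in $\mathbb A,\mathbb B$ therefore satisfy
$$
\big\|W_t|_{\mathcal V}\big\|\le2\exp(-cq^{3/2}t)\qquad\text{for all }t\ge0.\tag{S13}
$$

### B. Locking of the sign of $v_1(t)$

Let $P$ project on $\mathcal V^\perp$, and let $\mathbf e=(1,0,\dots,0)$. By rotational invariance, $\|(1-P)\mathbf e\|^2\le3q$ and $\|P\mathbf v(0)\|\ge\frac12\|\mathbf v(0)\|$ with probability tending to one. For either alternating word,
$$
(W_t\mathbf v(0))_1=(-1)^t\langle P\mathbf e,\mathbf v(0)\rangle+\langle W_t^\top(1-P)\mathbf e,\mathbf v(0)\rangle .
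$$

Condition on the matrices. The first inner product is Gaussian with variance at least $1/2$. Its modulus exceeds $q^{1/4}$ except with probability at most $2q^{1/4}$.

By (S13), the second is Gaussian with variance at most $12q\exp(-2cq^{3/2}t)$. The probability that its modulus exceeds $q^{1/4}$, for some $t$ and one of the two words, is at most
$$
4\sum_{t\ge0}\exp\Big(-\frac{1+2cq^{3/2}t}{24\sqrt q}\Big)\le\frac Cq\,\exp\Big(-\frac1{24\sqrt q}\Big).
$$

Both error probabilities tend to zero with $q$. Outside these events, induction on $t$ shows that $v_1(t)$ has the sign of $(-1)^t\langle P\mathbf e,\mathbf v(0)\rangle$. The trajectory thus alternates forever. By (S13),
$$\tfrac12\|\mathbf v(0)\|\le\|P\mathbf v(0)\|\le\|\mathbf v(t)\|\le2\|\mathbf v(0)\|\qquad\text{for all }t\ge0 .$$
Restoring the factor $\beta^t$ proves Theorem 4. ∎
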